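\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\title{\LARGE \bf Multi-Agency Recovery After Disasters:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a model of Gehlot, Sundaram and Ukkusuri in which an authority with a limited budget divides deteriorating components among repair agencies, aiming to have as many as possible repaired before they fail. Their paper has two main theorems. The first asserts that a greedy allocation, combined with a particular sequencing rule, is optimal when repair is sufficiently faster than deterioration. A three-component example shows that this is false as stated. We give a short proof that the same allocation is optimal when each agency targets its component with the least time left before failure. This includes the original statement when the deterioration rates are equal. The second theorem asserts that serving the healthiest component first achieves half the optimum when deterioration is at least as fast as repair, the rates do not depend on the component, the agencies charge the same price, and certain divisibility conditions hold. We prove it in full by a single induction, without the divisibility conditions. Both proofs use only the definition of the model.
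\end{abstract}

\section{Introduction}
Roads, pipelines and other infrastructure damaged in a disaster keep degrading while they wait for repair, and may be lost altogether if the wait is too long. Gehlot, Sundaram and Ukkusuri \cite{multi} model the task of dividing such components among several agencies under a budget. They state one main theorem for fast repair \cite[Theorem~1]{multi} and one for slow repair \cite[Theorem~2]{multi}.\footnote{All references to \cite{multi} are to the arXiv version of September 2020.}

The arguments in \cite{multi} transform an optimal policy by repeated exchanges, and they rest on four lemmas imported from the single-agency papers \cite{acc,single}. Much of the work lies in those lemmas. For slow repair, for instance, \cite{single} removes interruptions from a repair sequence one at a time, using three families of estimates on repair times, and then reorders the sequence using closed-form expressions. The paper \cite{interdep} obtains a factor of $1/2$ for one agency with precedence constraints by similar exchanges. We know of no other proofs of the two theorems of \cite{multi}, and of no earlier correction to the first.

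Several ideas that we use are classical. For one agency, the selection rule of \cite{multi} is an instance of Glover's rule for convex bipartite matching \cite{glover}. We certify the selection by a count of the kind found in the K\"onig--Hall matching theorems, and handle the budget by a term-by-term comparison as in Gale's work on matroids \cite{gale}. Our sequencing rule is a form of earliest-deadline-first scheduling \cite{liu}. Finally, obtaining a factor of $1/2$ by bounding, machine by machine, what can be done with the jobs that a greedy algorithm rejects is familiar from throughput maximization \cite{barnoy}. These works do not treat the present dynamics, in which partial repair postpones a deadline and interrupted work decays.

\subsection{Our contributions}
For fast repair, \cite[Theorem~1]{multi} cannot be proved as written, because its sequencing rule can fail when deterioration rates differ (Example~\ref{ex:counter}). We keep its allocation, correct the rule, and prove optimality under just one of its two rate conditions (Theorem~\ref{thm:fast}). The original statement follows for equal deterioration rates. In place of exchanges, we look at a single component: the longest-lived one that the greedy selection leaves out.

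For slow repair, with component-independent rates and equal costs as in \cite{multi}, we prove \cite[Theorem~2]{multi} at full strength and remove its divisibility conditions (Theorem~\ref{thm:slow}). One induction compares the greedy policy directly with an arbitrary policy. There is no need to remove interruptions, to reorder sequences, or to know the optimal policy for one agency.

The next section fixes the model, and the two sections after it treat the two regimes.

\section{Problem Statement}
We use the model and notation of \cite{multi}. The components, or \emph{nodes}, form a set $\mathcal{V}$ of size $N\ge 2$. The agencies, or \emph{entities}, are numbered $1,\ldots,M$, where $M\le N$. Entity $h$ charges $c_h\ge 0$ for each node, and the budget is $\beta\in[0,\infty]$. An \emph{allocation} consists of disjoint sets $\mathcal{U}_1,\ldots,\mathcal{U}_M\subseteq\mathcal{V}$ with $\sum_h c_h|\mathcal{U}_h|\le\beta$. At each time-step $t=0,1,\ldots$, entity $h$ targets at most one node of $\mathcal{U}_h$.\footnote{The policies analyzed below leave an entity idle only after all its nodes are repaired, so it makes no difference whether idling is allowed.} A \emph{policy} is an allocation together with these choices of targets.

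Node $j$ has \emph{health} $v_t^j\in[0,1]$, with $v_0^j\in(0,1)$. We call it \emph{repaired} if $v_t^j=1$, \emph{failed} if $v_t^j=0$, and \emph{active} otherwise. Repaired and failed nodes stay so forever. An active node evolves by
\begin{equation*}
v_{t+1}^j=\begin{cases}
\min(1,v_t^j+\Delta_{inc}^{j,h}) & \text{if $h$ targets $j$},\\
\max(0,v_t^j-\Delta_{dec}^{j}) & \text{if no entity targets $j$},
\end{cases}
\end{equation*}
where the repair rates $\Delta_{inc}^{j,h}$ and deterioration rates $\Delta_{dec}^j$ are positive.

\begin{definition}
The \emph{reward} of a policy is the number of nodes that it eventually repairs. A policy is \emph{$\alpha$-optimal} if its reward is at least $\alpha$ times that of every policy.
\end{definition}

\begin{problem}\label{problem}
Given the initial health values, rates, costs and budget, find a policy of maximum reward.
\end{problem}

\section{Policies for $\Delta_{inc}^{j,h}>(N-1)\Delta_{dec}^j$}
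The only condition needed in this section is the following.

\begin{assumption}\label{as:fast}
Every node $j$ and entity $h$ satisfy $\Delta_{inc}^{j,h}>(N-1)\Delta_{dec}^j$.
\end{assumption}

The paper \cite{multi} also requires $\Delta_{inc}^{j,h}>\sum_{k\ne j}\Delta_{dec}^k$, and has each entity target its node of least \emph{modified health} $v_t^j-\Delta_{dec}^j$. We use a quotient in place of this difference.

\begin{definition}
The \emph{lifetime} of an unrepaired node $j$ at time-step $t$ is $\ell_t^j=\lceil v_t^j/\Delta_{dec}^j\rceil$. Under the \emph{least-lifetime rule}, entity $h$ always targets an unrepaired node of $\mathcal{U}_h$ with the smallest lifetime, with ties broken arbitrarily.
\end{definition}

The lifetime of an active node drops by one in each time-step in which it is not targeted, and lifetime $0$ means failure.

\subsection{Repairing the nodes of a single entity}
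The hypothesis of our first lemma is the counting form of the feasibility condition in \cite[Lemma~1]{multi}.

\begin{lemma}\label{lem:sequence}
Let Assumption~\ref{as:fast} hold. Suppose that, for every integer $k\ge0$, at most $k$ nodes of $\mathcal{U}_h$ have initial lifetime at most $k$. Then the least-lifetime rule repairs all of $\mathcal{U}_h$.
\end{lemma}
\begin{proof}
We claim that at every time-step, and for every $k\ge 0$, at most $k$ unrepaired nodes of $\mathcal{U}_h$ have lifetime at most $k$. The case $k=0$ says that no node fails, and the cases $k\ge N$ are trivial.

Suppose the claim holds at time-step $t$, and let $j$ be the node targeted. At $t+1$, node $j$ is repaired or has lifetime at least $N$, by Assumption~\ref{as:fast}. Fix $k<N$, and let $\mathcal{S}$ be the set of unrepaired nodes of $\mathcal{U}_h$ with lifetime at most $k$ at $t+1$. Then $j\notin\mathcal{S}$, and the nodes of $\mathcal{S}$ had lifetime at most $k+1$ at $t$. If $\mathcal{S}$ is nonempty, then so did $j$, by the rule. Hence $|\mathcal{S}|+1\le k+1$, which proves the claim.

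If some node were never repaired, then from some time-step on the set of unrepaired nodes would be fixed and nonempty. Each later time-step would raise the bounded sum $\sum_{j\in\mathcal{U}_h}v_t^j/\Delta_{dec}^j$ by at least the positive constant $\min_j(\Delta_{inc}^{j,h}/\Delta_{dec}^j)-(N-1)$, which is impossible.
\end{proof}

\subsection{Dividing the nodes among the entities}
Algorithm~\ref{alg} combines Algorithms~1 and~2 of \cite{multi}. There the budget is checked after each entity rather than at the end. The allocations are the same, because once a set has to be cut short, the remaining money buys nothing from any later entity.

\begin{algorithm}
\caption{The greedy allocation of \cite{multi}}\label{alg}
Number the entities so that $c_1\le\cdots\le c_M$.
\begin{enumerate}
\item Build sets $\mathcal{Y}_1,\ldots,\mathcal{Y}_M$ in turn. For $k=1,2,\ldots$, select as the $k$th member of $\mathcal{Y}_h$ a node of least initial lifetime among the unselected nodes $j$ with $\ell_0^j\ge k$. When there is no such node, $\mathcal{Y}_h$ is complete.
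\item List the nodes of $\mathcal{Y}_1$, then those of $\mathcal{Y}_2$, and so on, in any order within each set. Price the nodes of $\mathcal{Y}_h$ at $c_h$. Keep the longest prefix of this list with total price at most $\beta$, and let $\mathcal{U}_h$ be the part of $\mathcal{Y}_h$ that is kept.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:count}
For each $m\le M$ and under any policy, entities $1,\ldots,m$ together repair at most $|\mathcal{Y}_1|+\cdots+|\mathcal{Y}_m|$ nodes.
\end{lemma}
\begin{proof}
Let $\mathcal{Y}=\mathcal{Y}_1\cup\cdots\cup\mathcal{Y}_m$. We may assume $\mathcal{Y}\ne\mathcal{V}$. Take a node outside $\mathcal{Y}$ whose initial lifetime $L$ is largest, and let $B$ be the number of nodes with $\ell_0^j>L$. All of these $B$ nodes lie in $\mathcal{Y}$. The chosen node was eligible for each of the first $L$ selections of each of the $m$ entities. So these $mL$ selections all took place, and they picked nodes with $\ell_0^j\le L$. Thus $|\mathcal{Y}|\ge mL+B$.

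Under any policy, a node with $\ell_0^j\le L$ fails unless it is targeted at one of the time-steps $0,\ldots,L-1$. Hence $m$ entities repair at most $mL$ such nodes, and at most $mL+B$ nodes in all.
\end{proof}

The two lemmas give the corrected form of \cite[Theorem~1]{multi}.

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{as:fast} hold, with arbitrary costs and budget. Then Algorithm~\ref{alg}, followed by the least-lifetime rule, is optimal for Problem~\ref{problem}. If the deterioration rates are equal within each allocated set $\mathcal{U}_h$, the same is true with the least-modified-health rule.
\end{theorem}
\begin{proof}
Only the first $k$ nodes selected for $\mathcal{Y}_h$ can have initial lifetime at most $k$. So Lemma~\ref{lem:sequence} applies to each $\mathcal{U}_h\subseteq\mathcal{Y}_h$, and every allocated node is repaired.

Take any policy, let $y$ be its reward, and list the nodes that it repairs in order of their entities. If the $i$th node belongs to entity $m$, then $i\le|\mathcal{Y}_1|+\cdots+|\mathcal{Y}_m|$ by Lemma~\ref{lem:count}. The list in Algorithm~\ref{alg} therefore has an $i$th node, priced at no more than $c_m$. Summing over $i\le y$, the first $y$ nodes of that list have total price at most $\beta$. Hence the algorithm allocates at least $y$ nodes.

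Finally, among nodes with a common deterioration rate, one of least modified health also has least lifetime.
\end{proof}

The next example shows that the condition in the last sentence of Theorem~\ref{thm:fast} cannot simply be dropped.

\begin{example}\label{ex:counter}
Take one entity, $\beta=\infty$, and three nodes $a,b,c$, each with repair rate $0.99$. Let
\begin{align*}
v_0^a&=0.03, & \Delta_{dec}^a&=0.01,\\
v_0^b=v_0^c&=0.2, & \Delta_{dec}^b=\Delta_{dec}^c&=0.1.
\end{align*}
Both rate conditions of \cite{multi} hold, since $0.99>0.2$. The initial lifetimes of $a,b,c$ are $3,2,2$, so all three nodes are allocated. Targeting $b,c,a$ in that order repairs them all (Table~\ref{tab}). The modified health values, however, are $0.02,\,0.1,\,0.1$, so the rule of \cite{multi} begins with $a$. At $t=1$ both $b$ and $c$ have health $0.1$, and whichever is not targeted fails. This refutes \cite[Theorem~1]{multi} as stated. It also refutes \cite[Lemma~3]{multi}, which is quoted there from \cite{single}.
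\end{example}

\begin{table}[h]
\caption{Health values in Example~\ref{ex:counter}.}\label{tab}
\begin{center}
\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{Least lifetime} & \multicolumn{3}{c|}{Least modified health}\\
$t$ & $v_t^a$ & $v_t^b$ & $v_t^c$ & $v_t^a$ & $v_t^b$ & $v_t^c$\\ \hline
0 & 0.03 & 0.2 & 0.2 & 0.03 & 0.2 & 0.2\\
1 & 0.02 & 1 & 0.1 & 1 & 0.1 & 0.1\\
2 & 0.01 & 1 & 1 & 1 & 1 & 0\\
3 & 1 & 1 & 1 & 1 & 1 & 0\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Policies for $\Delta_{dec}^j\ge\Delta_{inc}^{j,h}$}
We turn to slow repair, under the following condition.

\begin{assumption}\label{as:slow}
Every node $j$ and entity $h$ satisfy $\Delta_{dec}^j=\Delta_{dec}$, $\Delta_{inc}^{j,h}=\Delta_{inc}^h\le\Delta_{dec}$ and $c_h=c'$.
\end{assumption}

This is \cite[Assumption~2]{multi} without its requirement that $\Delta_{dec}$ and every $1-v_0^j$ be integer multiples of every $\Delta_{inc}^h$.

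The \emph{online policy} of \cite{multi} works as follows. At each time-step, the free entities are taken in any order. Each receives a healthiest unallocated active node, provided that one exists and the budget covers it. The entity targets this node until it is repaired, and is then free again. In particular, every allocated node is repaired.

Let $\mathcal{R}$ be the set of nodes that the online policy never allocates. Since waiting nodes deteriorate at a common rate,
\begin{equation}\label{eq:order}
v_0^r\le v_0^g\quad\text{for all $r\in\mathcal{R}$ and $g\notin\mathcal{R}$}.
\end{equation}
Fix an entity $h$. Suppose that under the online policy it repairs $g_1,\ldots,g_k$, which reach health $1$ at time-steps $T_1<\cdots<T_k$, and put $T_0=0$. The supply of nodes and the remaining budget only shrink, so an entity that once goes without a node never receives another. Thus $h$ starts $g_i$ at $T_{i-1}$, and $T_i-T_{i-1}$ is the least integer $n$ such that
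\begin{equation}\label{eq:time}
v_0^{g_i}-T_{i-1}\Delta_{dec}+n\Delta_{inc}^h\ge1.
\end{equation}

The next lemma says that, however $h$ divides its effort, repairing $i$ nodes of $\mathcal{R}$ costs each later one at least $T_i$ time-steps' worth of health.

\begin{lemma}\label{lem:ahead}
Let Assumption~\ref{as:slow} hold. Consider any policy, and write $w_t^j$ for its health values. Let $r_1,\ldots,r_y$ be the nodes of $\mathcal{R}$ that $h$ repairs under this policy, reaching health $1$ at time-steps $S_1<\cdots<S_y$, and put $S_0=0$. Then, for $0\le i\le k$ and $i<j\le y$,
\begin{equation*}
w_{S_i}^{r_j}\le v_0^{r_j}-T_i\Delta_{dec}.
\end{equation*}
\end{lemma}
\begin{proof}
We use induction on $i$, the case $i=0$ being an equality. Let $1\le i\le k$ and $i<j\le y$. Of the time-steps $S_{i-1},\ldots,S_i-1$, suppose $h$ spends $p$ on $r_i$ and $q$ on $r_j$. Both nodes are active at these time-steps and never fail, and no other entity can target them. So each loses the full $\Delta_{dec}$ whenever $h$ does not target it. By the induction hypothesis, \eqref{eq:order} and $\Delta_{inc}^h\le\Delta_{dec}$,
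\begin{align*}
1=w_{S_i}^{r_i}&\le w_{S_{i-1}}^{r_i}+p\Delta_{inc}^h-q\Delta_{dec}\\
&\le v_0^{g_i}-T_{i-1}\Delta_{dec}+(p-q)\Delta_{inc}^h.
\end{align*}
Comparison with \eqref{eq:time} gives $p-q\ge T_i-T_{i-1}$. Therefore
\begin{align*}
w_{S_i}^{r_j}&\le w_{S_{i-1}}^{r_j}+q\Delta_{inc}^h-p\Delta_{dec}\\
&\le v_0^{r_j}-T_{i-1}\Delta_{dec}-(p-q)\Delta_{dec}\\
&\le v_0^{r_j}-T_i\Delta_{dec},
\end{align*}
which completes the induction.
\end{proof}

We can now prove \cite[Theorem~2]{multi} under the weaker assumption.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{as:slow} hold, with an arbitrary budget. Then the online policy is $1/2$-optimal for Problem~\ref{problem}.
\end{theorem}
\begin{proof}
The online policy has reward $x=N-|\mathcal{R}|$. If $c'(x+1)>\beta$, no policy can allocate more than $x$ nodes, and we are done. Otherwise the budget never blocks the online policy.

Fix $h$, with $k$ and $T_k$ as above. At time-step $T_k$ the entity is free but receives nothing, so all nodes of $\mathcal{R}$ have failed by then. That is, $v_0^r\le T_k\Delta_{dec}$ for all $r\in\mathcal{R}$. If $h$ repaired more than $k$ nodes of $\mathcal{R}$ under some policy, Lemma~\ref{lem:ahead} would give $w_{S_k}^{r_{k+1}}\le0$, although $r_{k+1}$ never fails.

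Thus, under any policy, no entity repairs more nodes of $\mathcal{R}$ than it repairs in total under the online policy. Summing over the entities, any policy repairs at most $x$ nodes of $\mathcal{R}$. Only $x$ nodes lie outside $\mathcal{R}$, so its reward is at most $2x$.
\end{proof}

Extending \cite[Example~3]{multi} to many entities shows that no constant larger than $1/2$ works for all $M$.

\begin{example}
Let $M\ge2$ and $\beta=\infty$, and let all rates equal $\delta=2^{-M}$. Take $M$ nodes of health $1-\delta$ and $M-1$ nodes of health $\delta$. The online policy repairs only the first group, since the second fails at $t=1$. However, one entity can repair the whole first group: it starts the $i$th node at time-step $2^{i-1}-1$, when that node has health $1-2^{i-1}\delta>0$. The other entities can each repair one node of the second group. The ratio of the rewards is $M/(2M-1)$, which tends to $1/2$.
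\end{example}

\section{Summary}
Under Assumption~\ref{as:fast}, a direct count shows that the greedy allocation of \cite{multi} is optimal when followed by the least-lifetime rule. The least-modified-health rule is valid for equal deterioration rates, but not in general. Under Assumption~\ref{as:slow}, one induction shows that the online policy is $1/2$-optimal, with no divisibility conditions. We have not addressed rates between the two regimes, or exact optimization for slow repair, both of which are raised in \cite{multi}.

\end{document}
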